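\documentclass[11pt]{article}
\usepackage[margin=2.75cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Far}{\mathsf F_\eps}

\title{Tight bounds for using and testing an unknown quantum channel without a reference system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study communication through an unknown quantum channel, with input dimension $\din$ and output dimension $\dout$, that is promised only to be $\eps$-far in diamond distance from every state-replacement channel. For $\din,\dout\ge2$ and $0<\eps\le1/100$, we show that
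(i) sending $b$ bits with success probability $2/3$, using shared randomness but no shared entanglement or feedback, takes $\Theta(\din^2(\dout\sqrt b+b)/\eps^2)$ channel uses, even if the codewords are entangled;
(ii) testing whether a channel is completely depolarizing, or whether it is a state-replacement channel, takes $\Theta(\din^2\dout/\eps^2)$ queries for coherent, adaptive testers whose inputs are prepared in batches, with arbitrary entanglement inside a batch and none with the tester's memory.
We also show that shared entanglement raises the asymptotic rate in (i) from $\Theta(\eps^2/\din^2)$ to $\Theta(\eps^2/\din)$.
\end{abstract}

\tableofcontents

\section{Introduction}

We study how many uses of an unknown channel $\M:\mathcal L(\C^{\din})\to\mathcal L(\C^{\dout})$ are needed to send a message through it. The only channels that carry no information are the state-replacement channels $\mathsf R_\sigma(X):=\tr(X)\sigma$. The standard example is the completely depolarizing channel $\N$, for which $\sigma=I/\dout$. Ghosh, Jackson and Datta~\cite{GJD26} recently proved query lower bounds for telling these useless channels apart from the channels in
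\[
\Far:=\bigl\{\M:\ \|\M-\mathsf R_\sigma\|_\diamond\ge\eps\text{ for every state }\sigma\bigr\}.
\]

Two parties who know a channel in $\Far$ and share entanglement can send a bit through it in $O(1/\eps^2)$ uses. A test, however, does not tell them which member of $\Far$ they hold. Moreover, the testers of~\cite{GJD26} measure the outputs jointly with a reference system that is entangled with the inputs. If the channel is a communication line, this reference has to reach the receiver through a second quantum link that already works. Without that link, the sender can still entangle different inputs with one another, and it is not obvious whether they can take the place of the reference. This leads to our main question:

\begin{center}
\textit{If a channel is the only quantum link available, and all we know is that it is far from useless, how many uses does it take to send $b$ bits?}
\end{center}

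\begin{problem}[Communication over an unknown channel]\label{prob:code}
A sender and a receiver share a random seed. The sender encodes a uniformly random $b$-bit message into a state of $n$ channel inputs, and the receiver measures the $n$ outputs. The encoder and decoder may depend on the seed but not on the channel. The message must be recovered with probability at least $2/3$ for every $\M\in\Far$.
\end{problem}

The same restriction on resources applies to the testing tasks of~\cite{GJD26}.

\begin{problem}[Testing without a reference]\label{prob:test}
Using a reference-free tester (Def.~\ref{def:tester}), distinguish with success probability at least $2/3$
\begin{itemize}
\item[(a)] $\M=\N$ from $\|\M-\N\|_\diamond\ge\eps$, or
\item[(b)] $\M=\mathsf R_\sigma$ for some $\sigma$ from $\M\in\Far$.
\end{itemize}
\end{problem}

A reference-free tester may entangle its inputs within a batch, store all outputs, measure them collectively, and choose later batches from the measurement outcomes. It may not entangle an input with its own memory.

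\subsection{Results}

We solve both problems up to universal constants. The lower bounds are Theorems~\ref{thm:code-lower} and~\ref{thm:test-lower}, and the upper bounds are Theorems~\ref{thm:test-upper} and~\ref{thm:code-upper}. Table~\ref{tab} places them next to earlier bounds.

\begin{corollary}[Tight bounds]\label{cor:main}
Let $\din,\dout\ge2$, $b\ge1$ and $0<\eps\le1/100$. The least number of channel uses is
\[
\Theta\left(\frac{\din^2(\dout\sqrt b+b)}{\eps^2}\right)\ \text{for Problem~\ref{prob:code}},
\qquad
\Theta\left(\frac{\din^2\dout}{\eps^2}\right)\ \text{for either part of Problem~\ref{prob:test}}.
\]
Both are attained non-adaptively with unentangled inputs.
\end{corollary}

The first bit therefore costs as much as a test. After that, the number of bits grows \emph{quadratically} in the blocklength until it reaches about $\dout^2$. From there on it grows linearly, at rate $\Theta(\eps^2/\din^2)$. Entangling the inputs with each other changes only the constants. Entangling them with a reference changes the order of the rate.

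\begin{proposition}[Rate with shared entanglement]\label{prop:EA}
For $\din,\dout\ge2$ and $0<\eps\le1/100$, the entanglement-assisted classical capacity of the compound channel $\Far$ lies between $\eps^2/(2\din)$ and $9\eps^2/\din$ nats per use.
\end{proposition}
\begin{proof} See Appendix~\ref{app:EA}. \end{proof}

Our lower bounds use the hard family of~\cite{GJD26}. Its channels output a perturbed state when the input \emph{hits} a hidden direction $v$, and the maximally mixed state otherwise. The analysis there is governed by the number of hits, which is about $n/\din$. Without a reference the tester cannot tell where the hits fall. The relevant quantity should then be the sum of the \emph{squared} hit probabilities, which is about $n/\din^2$. The obstacle is that entangled inputs correlate the hits, in a way that depends on $v$.

We remove this obstacle with the local hidden-variable model of Werner and Barrett~\cite{Wer89,Bar02}. It simulates every channel of the family from one fixed measurement of the input. Conditioned on earlier outcomes of this measurement, the next input is in a state that does not depend on $v$, so its hit probability is typically $O(1/\din)$. We truncate according to the sum of the squares of these conditional probabilities. A contour integral writes the truncation as a combination of weights that factorize over batches. A potential function on the tester's decision tree then handles adaptivity, with no logarithmic loss.

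For the upper bounds, a constant number of random inputs turn $\M$ into a binary classical-quantum channel whose two outputs are $\Omega(\eps/\din)$ apart. When $b\ll\dout^2$ the receiver has too few copies to learn these outputs. Instead, it flattens their average and scores each codeword by a signed sum of swap operators. A matrix concentration inequality controls the scores of the wrong codewords.

For reference-free testers, our bound improves on~\cite{GJD26} by a factor of order $\din$ in the adaptive case and $\min\{\sqrt{\din},\dout\}$ in the non-adaptive case. The bounds of~\cite{GJD26} hold for the larger class of ancilla-assisted testers, whose complexity we do not determine. We also do not treat a sender who keeps a reference and measures it after receiving classical feedback.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
\textbf{Task} & \textbf{Access model} & \textbf{Channel uses $\times\,\eps^2$}\\
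\hline
Depolarizing & Ancilla, incoherent, non-adaptive & $\widetilde\Theta(\din^2\dout^{3/2})$ \cite{FFGO23}\\
Depolarizing & Ancilla, coherent, non-adaptive & $O(\din^2\dout)$ \cite{FFGO23,BOW19}\\
Depolarizing, replacement & Ancilla, coherent, non-adaptive & $\Omega(\din^{3/2}\dout+\din^2)$ \cite{GJD26}\\
Depolarizing, replacement & Ancilla, coherent, adaptive & $\Omega(\din\dout)$ \cite{GJD26}\\
\hline
Depolarizing, replacement & Reference-free, coherent, adaptive & $\Theta(\din^2\dout)$\\
Sending $b$ bits over $\Far$ & Shared seed, entangled codewords & $\Theta(\din^2(\dout\sqrt b+b))$\\
\hline
\end{tabular}
\caption{Bounds in diamond distance. The last two rows are Corollary~\ref{cor:main} and assume $\eps\le1/100$.}
\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{State and Distribution Testing:}
With collective measurements, mixedness testing~\cite{OW15} and closeness testing~\cite{BOW19} of $D$-dimensional states take $\Theta(D/\eps^2)$ copies. Our decoder builds on the swap statistic of~\cite{BOW19} and on a quantum form of the splitting step of Diakonikolas and Kane~\cite{DK16}. Second-moment bounds for Haar-rotated perturbations appear in~\cite{OWa25,GJD26}. The factor $\sqrt b$ parallels the $\sqrt{\log(1/\delta)}$ in high-confidence testing of distributions~\cite{DGPP18}.

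\paragraph{Channel Testing:}
Fawzi, Flammarion, Garivier and Oufkir~\cite{FFGO23} introduced perturbations of $\N$ along a hidden input direction. They proved an $\Omega(\din^2\dout/\eps^2)$ bound for adaptive incoherent testers, a model revisited in~\cite[\S10.30.61]{Sen26}. That model allows an ancilla but neither entangled inputs nor collective measurements, so it is incomparable with ours. The reduction to a few random inputs is also theirs, and Lemma~\ref{lem:random} is a trace-norm version of it. Rosenthal et al.~\cite{RAS24} treat general targets, and Chen, Wang and Zhang~\cite{CWZ26} treat unitary targets.

\paragraph{Coding for Unknown Channels:}
Bjelakovi\'c and Boche~\cite{BB09} and Hayashi~\cite{Hay09} constructed universal codes for classical-quantum channels. The entanglement-assisted compound capacity is determined in~\cite{BGW17,BJK17}, and~\cite{RGL26} studies universal codes for quantum information. The emphasis of these works is on achievable rates. We are not aware of an earlier blocklength bound for $\Far$ that is tight in the dimensions. For classical channels, the cost of choosing the inputs without knowing the channel was studied by Shulman and Feder~\cite{SF04}.

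\section{Notation and Preliminaries}

\subsection{Operator and channel notation}

From now on $d:=\din$ and $m:=\dout$. The input and output spaces are $A\cong\C^d$ and $B\cong\C^m$, and $\tau_D:=I/D$ is the maximally mixed state on $\C^D$. Trace and diamond distances are not halved. For a unit vector $\psi$, we also write $\psi$ for $|\psi\rangle\langle\psi|$. For $S\subseteq[N]$, we write $X^S$ for the operator that is $X$ on the registers in $S$ and the identity elsewhere. For scalars, $Z_S:=\prod_{i\in S}Z_i$.

A Haar-random unit vector $\psi\in\C^d$ satisfies
\begin{equation}\label{eq:haar}
\E\,\psi=\frac Id,\qquad \E\bigl[\langle\psi|X|\psi\rangle\,\psi\bigr]=\frac{X+\tr(X)I}{d(d+1)} .
\end{equation}
In particular, $\E\langle\psi|\omega|\psi\rangle^2\le2/(d(d+1))$ for every state $\omega$. The \emph{uniform POVM} has density $d\cdot\psi$ with respect to the Haar measure.

\subsection{Results used}

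\begin{fact}[{\cite[Cor.~17]{MM13}}]\label{f:conc}
If $f:U(m)\to\mathbb R$ is $\ell$-Lipschitz in Hilbert--Schmidt norm and $U$ is Haar-random, then $\Pr(|f(U)-\E f|\ge t)\le2e^{-mt^2/(12\ell^2)}$.
\end{fact}

\begin{fact}[{\cite[\S3.2]{dlPG99}}]\label{f:KK}
There is a universal $C$ such that $\E\|Q(g)\|^2\le C(\E\|Q(g)\|)^2$ whenever $g$ is a standard Gaussian vector and $Q$ is a polynomial of degree at most two with coefficients in a normed space.
\end{fact}

\begin{fact}[\cite{BOW19}]\label{f:BOW}
Given $O(D/\eta^2)$ copies of two unknown states on $\C^D$, one can distinguish $\rho=\rho'$ from $\|\rho-\rho'\|_1\ge\eta$ with error probability at most $1/10$.
\end{fact}

\begin{fact}[{\cite[\S3]{Tro12}}]\label{f:tropp}
For a fixed Hermitian matrix $H$ and independent random Hermitian matrices $X_i$, we have $\E\tr\exp(H+\sum_iX_i)\le\tr\exp(H+\sum_i\log\E e^{X_i})$.
\end{fact}

\begin{fact}[\cite{HN03}]\label{f:HN}
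For any finite family of projectors $\Pi_w$ there is a POVM $\{D_w\}$ with $I-D_w\preceq2(I-\Pi_w)+4\sum_{w'\ne w}\Pi_{w'}$ for all $w$.
\end{fact}

\begin{fact}[\cite{TWZ25}; {\cite[Thm.~1.1]{PSTW25}}]\label{f:purify}
There is a channel that maps $\sigma^{\otimes N}$ to $\E\,\phi^{\otimes N}$ for every state $\sigma$ on $\C^D$, where $\phi\in\C^D\otimes\C^D$ is a uniformly random purification of $\sigma$.
\end{fact}

\subsection{Access model}

\begin{definition}[Reference-free tester]\label{def:tester}
The tester holds a quantum memory and runs for finitely many rounds. Let $h$ be the list of classical outcomes seen so far. In the next round, the tester prepares a \emph{batch} $\omega_h$ on $A^{\otimes r_h}$, with $r_h\ge0$, in tensor product with its memory. It applies $\M^{\otimes r_h}$ and adds the outputs to the memory. It then applies an instrument with finitely many outcomes to the whole memory and appends the outcome to $h$. At most $n$ queries are made along any history, and the complete history determines the answer. A randomized tester is a mixture of such testers.
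\end{definition}

The histories form a tree. Write $g\prec h$ if $g$ is a proper prefix of $h$, and let $N_h:=\sum_{g\prec h}r_g$. Composing the instruments along $h$ gives an operator $Q_h\succeq0$ on $B^{\otimes N_h}$, with $Q_\varnothing=1$, such that
\begin{equation}\label{eq:tree}
\Pr\nolimits_\M(h)=\tr\Bigl[Q_h\bigotimes_{g\prec h}\M^{\otimes r_g}(\omega_g)\Bigr],
\qquad
\sum_xQ_{hx}=Q_h\otimes I^{\otimes r_h}.
\end{equation}
We attach to $h$ the positive semidefinite form
\[
\langle Y,Y'\rangle_h:=m^{-N_h}\tr\bigl(Q_hYY'^\dagger\bigr),\qquad \|Y\|_h^2:=\langle Y,Y\rangle_h .
\]
Then $\|I\|_h^2=P_0(h)$, where $P_0:=\Pr_\N$.

\section{Reference-free Lower Bounds}

\begin{theorem}[Coding lower bound]\label{thm:code-lower}
For $\din,\dout\ge2$, $b\ge1$ and $0<\eps\le1/100$, every code that solves Problem~\ref{prob:code} has length $\Omega(\din^2(\dout\sqrt b+b)/\eps^2)$.
\end{theorem}

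\begin{theorem}[Testing lower bound]\label{thm:test-lower}
For $\din,\dout\ge2$ and $0<\eps\le1/100$, every reference-free tester that solves either part of Problem~\ref{prob:test} makes at least $10^{-5}\din^2\dout/\eps^2$ queries.
\end{theorem}

Both theorems follow from one estimate, Proposition~\ref{prop:master}. We build up to it in Sections~\ref{sec:family}--\ref{sec:degree} and prove the theorems in Section~\ref{sec:lower-proofs}.

\subsection{The hard family}\label{sec:family}

Let $\Sigma$ be the diagonal $m\times m$ matrix with $\lfloor m/2\rfloor$ entries $+1$, with $\lfloor m/2\rfloor$ entries $-1$, and with one zero if $m$ is odd. For a unitary $U$ and a unit vector $v\in A$, set $\Sigma_U:=U\Sigma U^\dagger$ and
\begin{equation}\label{eq:hard}
\M_{v,U}(X):=\tr(X)\,\tau_m+\frac{3\eps}m\,\langle v|X|v\rangle\,\Sigma_U .
\end{equation}
We draw $v$ and $U$ independently from the Haar measure. Apart from the scaling and the treatment of odd $m$, this is the family of~\cite{GJD26}.

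\paragraph{Validity:} The map measures $\{v,I-v\}$ and prepares $(I+3\eps\Sigma_U)/m$ or $\tau_m$, so it is a channel. Its outputs on $v$ and on a vector orthogonal to $v$ are at distance $3\eps\|\Sigma\|_1/m\ge2\eps$. No state is within less than $\eps$ of both, so $\M_{v,U}\in\Far$.

\paragraph{Output overlap:} Put $\beta:=\tr(\Sigma_U\Sigma_{U'})/m$ for independent Haar-random $U,U'$.

\begin{lemma}\label{lem:beta}
For even $k\ge2$, we have $\E\beta^k\le\min\{1,(7\sqrt k/m)^k\}$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:beta}. \end{proof}

\subsection{A hidden-variable model for the hits}

The next lemma uses the threshold response function of Barrett~\cite{Bar02}.

\begin{lemma}[Simulation from the uniform POVM]\label{lem:lhv}
For each $v$ there is a function $Z_v$ with values in $[-1,1]$ such that $d\,\E_\psi[Z_v(\psi)\,\psi]=\frac13|v\rangle\langle v|$.
\end{lemma}

\begin{proof}
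The overlap $t:=|\langle v|\psi\rangle|^2$ has density $(d-1)(1-t)^{d-2}$. The operator $G:=d\,\E[\mathbf 1\{t\ge1/d\}\,\psi]$ commutes with all unitaries that fix $v$, so $G=qI+q'|v\rangle\langle v|$ for some scalars $q,q'$. Taking the trace on $v^\perp$ and on the whole space gives
\[
q=d\int_{1/d}^1(1-t)^{d-1}\,\mathrm dt=\Bigl(1-\frac1d\Bigr)^d,
\qquad
dq+q'=d\Bigl(1-\frac1d\Bigr)^{d-1}.
\]
Hence $q'=(1-1/d)^{d-1}>1/3$. Take $Z_v(\psi):=(\mathbf 1\{t\ge1/d\}-q)/(3q')$.
\end{proof}

Set $\gamma:=9\eps\le0.09$. By Lemma~\ref{lem:lhv}, $\M_{v,U}$ is the channel that applies the uniform POVM and, on outcome $\psi$, prepares the state $(I+\gamma Z_v(\psi)\Sigma_U)/m$.

Consider a batch $\omega$ on $A^{\otimes r}$. Let $\psi_1,\dots,\psi_r$ be the outcomes of the uniform POVM on its registers, and let $Z_i:=Z_v(\psi_i)$. Then
\begin{equation}\label{eq:sim}
\M_{v,U}^{\otimes r}(\omega)=m^{-r}\,\E_\psi\bigotimes_{i=1}^r(I+\gamma Z_i\Sigma_U).
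\end{equation}
Let $\omega^{(i)}$ be the state of the $i$-th register conditioned on $\psi_1,\dots,\psi_{i-1}$. We define the conditional biases and the \emph{load} of the batch by
\[
a_i:=\E[Z_i\mid\psi_1,\dots,\psi_{i-1}]=\tfrac13\langle v|\omega^{(i)}|v\rangle,
\qquad
\Lambda:=\sum_{i=1}^ra_i^2 .
\]
Neither the law of the $\psi_i$ nor the states $\omega^{(i)}$ involve $v$. Therefore Eqn.~\eqref{eq:haar} gives
\begin{equation}\label{eq:load}
\E_v\E_\psi\Lambda\le\frac{2r}{9d^2},
\end{equation}
however entangled $\omega$ is. The load controls the correlations of all orders among the $Z_i$.

\begin{lemma}[Damped correlations]\label{lem:damped}
Fix $v$ and a batch. Let $0<z\le1$, let $\zeta\in\C$ have real part $z/2$, and put $c_S:=\E_\psi[e^{-\zeta\Lambda}Z_S]$. Then $\sum_{S\subseteq[r]}z^{|S|}|c_S|^2\le1$.
\end{lemma}

\begin{proof}
Let primes denote an independent copy of the outcomes. Since $1+zZ_iZ_i'\ge0$,
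\[
\sum_Sz^{|S|}|c_S|^2=\E\Bigl[e^{-\zeta\Lambda-\bar\zeta\Lambda'}\prod_i(1+zZ_iZ_i')\Bigr]
\le\E\prod_i(1+zZ_iZ_i')\,e^{-z(a_i^2+a_i'^2)/2}.
\]
Given the first $i-1$ outcomes of both copies, the $i$-th factor has mean
\[
(1+za_ia_i')\,e^{-z(a_i^2+a_i'^2)/2}\le e^{-z(a_i-a_i')^2/2}\le1 .
\]
The partial products thus form a nonnegative supermartingale that starts at $1$.
\end{proof}

\subsection{Truncating by the load}

Fix a deterministic $n$-query tester, and put
\[
L:=\max\{1,4n/d^2\},\qquad \varphi(s):=\max\{0,1-s/L\}.
\]
For a history $h$, let $\psi$ denote the outcomes of the uniform POVM on $\bigotimes_{g\prec h}\omega_g$, and let $\Lambda_h$ be the total load of these batches. Here $h$ is only a label: we do not condition on the tester producing it. In particular, the outcomes from different batches are independent.

Let $\bar P:=\E_{v,U}\Pr_{\M_{v,U}}$, and define its truncation
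\[
\widetilde P(h):=\E_{v,U,\psi}\Bigl[\varphi(\Lambda_h)\Bigl\langle\bigotimes_{i=1}^{N_h}(I+\gamma Z_i\Sigma_U),\,I\Bigr\rangle_h\Bigr].
\]
By Eqns.~\eqref{eq:tree} and~\eqref{eq:sim}, replacing $\varphi$ by $1$ gives $\bar P(h)$. Each tensor product is positive semidefinite, so $0\le\widetilde P\le\bar P$. Expanding by degree in $\Sigma_U$, we obtain
\begin{equation}\label{eq:expand}
\widetilde P(h)=p_hP_0(h)+\sum_{k\ge1}\E_v\langle Y_{h,k},I\rangle_h,
\qquad
Y_{h,k}:=\gamma^k\sum_{|S|=k}\E_\psi[\varphi(\Lambda_h)Z_S]\ \E_U\Sigma_U^S ,
\end{equation}
where $p_h:=\E_{v,\psi}\varphi(\Lambda_h)$. Eqn.~\eqref{eq:load} shows that
\begin{equation}\label{eq:ph}
1\ge p_h\ge1-\frac{2n}{9d^2L}\ge\frac{17}{18}\qquad\text{for every }h .
\end{equation}
The terms with odd $k$ vanish, because $-\Sigma$ is unitarily equivalent to $\Sigma$.

\subsection{Bounding each degree}\label{sec:degree}

\begin{lemma}[Degree-$k$ bound]\label{lem:degree}
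For every $v$, every even $k\ge2$ and every $0<z\le1$,
\[
\Bigl(\sum_{h\text{ leaf}}\|Y_{h,k}\|_h^2\Bigr)^{1/2}\le\frac{e^{zL/2}}{zL}\Bigl(\frac{\gamma^2}z\Bigr)^{k/2}\bigl(\E\beta^k\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Factorizing the truncation.}
Write $\zeta=z/2+iy$. Laplace inversion of the ramp function gives
\[
\varphi(s)=\frac1{2\pi L}\int_{\mathbb R}\frac{e^{\zeta L}}{\zeta^2}\,e^{-\zeta s}\,\mathrm dy,
\qquad
\frac1{2\pi L}\int_{\mathbb R}\Bigl|\frac{e^{\zeta L}}{\zeta^2}\Bigr|\,\mathrm dy=\frac{e^{zL/2}}{zL}.
\]
Fix $\zeta$, and define $W_{h,j}(U):=\gamma^j\sum_{|S|=j}\E_\psi[e^{-\zeta\Lambda_h}Z_S]\,\Sigma_U^S$. By Minkowski's inequality, it suffices to prove
\begin{equation}\label{eq:goal}
\sum_{h\text{ leaf}}\|\E_UW_{h,k}(U)\|_h^2\le(\gamma^2/z)^k\,\E\beta^k .
\end{equation}

\medskip\noindent\textbf{Step 2: A potential on the tree.}
For $0\le j\le k$, set
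\[
F_h(j):=\E_{U,U'}\bigl[\beta^{k-j}\langle W_{h,j}(U),W_{h,j}(U')\rangle_h\bigr],
\qquad
\Phi_h:=\sum_{j=0}^k(\gamma^2/z)^{k-j}F_h(j).
\]
The quantity $F_h(j)$ is the squared seminorm of $\E_U[W_{h,j}(U)\otimes\Sigma_U^{\otimes(k-j)}]$, with the normalized Hilbert--Schmidt norm on the added registers. Hence $F_h(j)\ge0$, and so $\Phi_h\ge F_h(k)=\|\E_UW_{h,k}(U)\|_h^2$. At the root, $\Phi_\varnothing=(\gamma^2/z)^k\,\E\beta^k$.

\medskip\noindent\textbf{Step 3: The potential does not increase.}
Let $h$ be an internal node, and let $c_S$ be the coefficients of Lemma~\ref{lem:damped} for the batch $\omega_h$. Put
\[
X_i(U):=\gamma^i\sum_{|S|=i}c_S\Sigma_U^S,\qquad w_i:=\sum_{|S|=i}|c_S|^2 .
\]
Loads add and batches are independent, so every child $hx$ satisfies
\[
W_{hx,j}(U)=\sum_{i=0}^jW_{h,j-i}(U)\otimes X_i(U).
\]
Since $\Sigma$ is traceless, $m^{-r_h}\tr[X_i(U)X_{i'}(U')^\dagger]=\delta_{ii'}\gamma^{2i}w_i\beta^i$. The second identity in Eqn.~\eqref{eq:tree} now gives
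\[
\sum_xF_{hx}(j)=\sum_{i=0}^j\gamma^{2i}w_iF_h(j-i).
\]
Using $F_h\ge0$ and Lemma~\ref{lem:damped}, we conclude that
\[
\sum_x\Phi_{hx}=\sum_{l=0}^k(\gamma^2/z)^{k-l}F_h(l)\sum_{i=0}^{k-l}z^iw_i\le\Phi_h .
\]
Iterating from the root to the leaves proves Eqn.~\eqref{eq:goal}.
\end{proof}

\begin{proposition}\label{prop:master}
Let $\lambda:=\gamma^2L$ and $\theta:=7e\lambda/m$. There is a number $\Gamma$, depending only on $n,d,m,\eps$, with
\[
\Gamma\le1+e^{\min\{\theta^2,\lambda\}},\qquad\text{and}\qquad\Gamma<1/7\ \text{ if }\ \theta\le1/10,
\]
such that the following hold for every deterministic $n$-query reference-free tester and every set $\mathcal E$ of leaves.
\begin{itemize}
\item[(i)] $\bar P(\mathcal E)\ge P_0(\mathcal E)-1/18-\Gamma$.
\item[(ii)] If the tester has a single round, then $\bar P(\mathcal E)\le P_0(\mathcal E)+1/18+\Gamma\sqrt{P_0(\mathcal E)}$.
\end{itemize}
\end{proposition}

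\begin{proof}
For $k=2j$, apply Lemma~\ref{lem:degree} with $z=\min\{1,k/L\}$. Then $1\le zL\le k$ and $\gamma^2/z=\max\{\gamma^2,\lambda/k\}$. By Lemma~\ref{lem:beta}, the resulting bound is at most
\[
\Gamma_j:=(e\gamma^2)^j+\min\Bigl\{\Bigl(\frac{e\lambda}{2j}\Bigr)^j,\Bigl(\frac\theta{\sqrt{2j}}\Bigr)^j\Bigr\}.
\]
Let $\Gamma:=\sum_{j\ge1}\Gamma_j$. Since $\gamma\le0.09$, we have $\sum_j(e\gamma^2)^j<1/40$. If $\theta\le1/10$, then $\Gamma\le1/40+1/9<1/7$. In general, the inequality $(x/j)^j\le e^{x/e}$ shows that the minimum in $\Gamma_j$ is at most $2^{-j}e^{\min\{\theta^2,\lambda\}}$, which gives the other bound on $\Gamma$.

Summing Eqn.~\eqref{eq:expand} over $\mathcal E$ and applying Cauchy--Schwarz in each degree yields
\[
\Bigl|\widetilde P(\mathcal E)-\sum_{h\in\mathcal E}p_hP_0(h)\Bigr|\le\Gamma\sqrt{P_0(\mathcal E)} .
\]
Part (i) follows from $\bar P\ge\widetilde P$ and Eqn.~\eqref{eq:ph}.

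For a single round, $p_h$ and $Y_{h,k}$ are the same for all leaves, and $\sum_hQ_h=I$. The $Y_{h,k}$ are traceless, so $\widetilde P$ has total mass $p_h\ge17/18$. As $\bar P\ge\widetilde P$, this implies $\bar P(\mathcal E)\le\widetilde P(\mathcal E)+1/18$, and part (ii) follows.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:code-lower} and~\ref{thm:test-lower}}\label{sec:lower-proofs}

Suppose that $\Gamma\ge1/7$. Then $\theta>1/10$, so $L>m/(70e\gamma^2)>1$, where we used $m\ge2$ and $\gamma\le0.09$. Consequently
\begin{equation}\label{eq:conclude}
L=\frac{4n}{d^2},\qquad\lambda=\frac{324\,\eps^2n}{d^2}>\frac m{70e}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:test-lower}]
In both parts of Problem~\ref{prob:test}, $\N$ must be accepted and every $\M_{v,U}$ must be rejected. Apply Proposition~\ref{prop:master}(i) to the accepting leaves, and average over the tester's randomness. This gives $1/3\ge2/3-1/18-\Gamma$, so $\Gamma\ge5/18$. Eqn.~\eqref{eq:conclude} then yields $n\ge10^{-5}d^2m/\eps^2$.
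\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code-lower}]
Once the seed and the message are fixed, a code is a single-round tester. Let $\mathcal E$ be the event that it decodes correctly. Over $\N$ the output is independent of the message, so the average of $P_0(\mathcal E)$ is $2^{-b}$. Proposition~\ref{prop:master}(ii) and concavity of the square root give
\[
\tfrac23\le2^{-b}+\tfrac1{18}+\Gamma\,2^{-b/2},\qquad\text{and hence}\qquad\Gamma\ge2^{b/2}/9>1/7 .
\]
Thus Eqn.~\eqref{eq:conclude} holds, which proves the claim for $b<20$. For $b\ge20$ we have $\Gamma-1\ge2^{b/4}$, so $\min\{\theta^2,\lambda\}\ge b/6$. This says that $\lambda=\Omega(m\sqrt b+b)$, and $n=\lambda d^2/(324\eps^2)$.
\end{proof}

\section{Matching Upper Bounds}

\begin{theorem}[Testing upper bound]\label{thm:test-upper}
For $\din,\dout\ge2$ and $0<\eps\le1$, both parts of Problem~\ref{prob:test} can be solved non-adaptively with $O(\din^2\dout/\eps^2)$ unentangled inputs.
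\end{theorem}

\begin{theorem}[Coding upper bound]\label{thm:code-upper}
For $\din,\dout\ge2$, $b\ge1$ and $0<\eps\le1$, Problem~\ref{prob:code} is solved by a code of length $O(\din^2(\dout\sqrt b+b)/\eps^2)$ with product codewords.
\end{theorem}

We first reduce the channel to a pair of states, and then construct a universal code for such a pair. The two theorems are proved in Section~\ref{sec:upper-proofs}.

\subsection{Reduction to a pair of states}

\begin{lemma}[Random inputs]\label{lem:random}
There are universal constants $J\in\mathbb N$ and $c>0$ with the following property. Let $\mathcal D$ be a difference of two channels on $A$, and let $\psi_1,\dots,\psi_J$ be independent and Haar-random. With probability at least $0.99$,
\[
\frac1J\sum_{j=1}^J\|\mathcal D(\psi_j)\|_1\ge\frac{c\,\|\mathcal D\|_\diamond}d .
\]
\end{lemma}

\begin{proof}
By Eqn.~\eqref{eq:haar}, every state $\Psi$ on $A\otimes R$ can be written as
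\[
\Psi=d\,\E_\psi\bigl[\psi\otimes\bigl((d+1)\langle\psi|\Psi|\psi\rangle-\Psi_R\bigr)\bigr].
\]
The second tensor factor has trace norm at most $(d+1)\langle\psi|\Psi_A|\psi\rangle+1$. The mean square of this quantity is at most $4(d+1)/d+1\le7$. Applying $\mathcal D$ and using Cauchy--Schwarz gives
\[
\|\mathcal D\|_\diamond^2\le7d^2\,\E\|\mathcal D(\psi)\|_1^2 .
\]

A standard complex Gaussian vector is $g=\varrho\psi$, with $\varrho>0$ independent of $\psi$. Apply Fact~\ref{f:KK} to $\mathcal D(|g\rangle\langle g|)=\varrho^2\mathcal D(\psi)$. Since $\E\varrho^4\ge(\E\varrho^2)^2$, we get $\E\|\mathcal D(\psi)\|_1^2\le C(\E\|\mathcal D(\psi)\|_1)^2$. The mean of $\|\mathcal D(\psi)\|_1$ is therefore at least $\|\mathcal D\|_\diamond/(d\sqrt{7C})$. By Chebyshev's inequality, an average of $J\ge400C$ samples is at least half the mean with probability $0.99$.
\end{proof}

\subsection{A universal code for two unknown states}

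The decoder first removes the large eigenvalues of the average output state.

\begin{lemma}[Flattening]\label{lem:flat}
There is a universal $C_1$ with the following property. Let $1\le\kappa\le D$. From $N\ge C_1D\kappa$ copies of an unknown state $\sigma$ on $\C^D$, one can find a channel $\mathcal F$ such that, with probability at least $0.99$,
\[
\|\mathcal F(\sigma)\|_\infty\le\frac1\kappa
\qquad\text{and}\qquad
\|\mathcal F(X)\|_2^2\ge\frac{\|X\|_1^2}{C_1D}\quad\text{for all Hermitian }X .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:flat}. \end{proof}

\begin{proposition}\label{prop:binary}
Let $D,b\ge1$ and $0<\eta\le1$. There is a code with shared randomness, of length $O((D\sqrt b+b)/\eta^2)$, that sends $b$ bits with error probability at most $0.04$ over every classical-quantum channel $\pm1\mapsto\sigma\pm\Delta$ on $\C^D$ with $\|\Delta\|_1\ge\eta$.
\end{proposition}

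\begin{proof}
Let $\kappa:=\min\{D,\sqrt b\}$ and $N:=\lceil KC_1D(\kappa+b/\kappa)/\eta^2\rceil$, where $K$ is a sufficiently large universal constant. The code has length $5N$, which is of the stated order.

\medskip\noindent\textbf{Step 1: Flattening.}
The sender transmits $N$ independent random signs, which gives the receiver $\sigma^{\otimes N}$. The receiver finds $\mathcal F$ by Lemma~\ref{lem:flat} and applies it to all later outputs. Assume that this step succeeds, and write $\sigma,\Delta$ for $\mathcal F(\sigma),\mathcal F(\Delta)$ from now on. With $\nu:=\tr\Delta^2$, we have
\begin{equation}\label{eq:flat}
\tr(\sigma\Delta^2)\le\nu/\kappa,\qquad N\nu\ge K(\kappa+b/\kappa).
\end{equation}

\medskip\noindent\textbf{Step 2: The score of a word.}
A word is a pair $(x,y)\in\{\pm1\}^N\times\{\pm1\}^N$. Let $\mathsf S_{ij}$ swap the $i$-th output of the first half with the $j$-th output of the second half, and define
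\[
O_i:=\sum_jy_j\mathsf S_{ij},\qquad T:=\sum_ix_iO_i,\qquad V:=\sum_iO_i^2 .
\]
Suppose that a uniformly random word is sent. We take expectations over both the word and the output state. Each term $x_iy_j\mathsf S_{ij}$ of $T$ has mean $\nu$. A product of two terms has mean $1$ if they coincide, $\tr(\sigma\Delta^2)$ if they share one index, and $\nu^2$ otherwise. The terms of $V$ are evaluated in the same way. By Eqn.~\eqref{eq:flat},
\begin{equation}\label{eq:moments}
t:=\E T=N^2\nu,\qquad
\operatorname{Var}T\le N^2+\frac{2N^3\nu}\kappa\le\frac{3t^2}K,\qquad
\E V\le N^2+\frac{N^3\nu}\kappa\le\frac{2Nt}\kappa .
\end{equation}

\medskip\noindent\textbf{Step 3: Calibration.}
The sender transmits a random word taken from the seed. The receiver measures $T$ and calls the outcome $\hat t$. Let $\delta:=10^{-3}$. For large $K$ we have $\operatorname{Var}T\le\delta^2t^2/100$, so $|\hat t-t|\le\delta t$ with probability at least $0.99$. Assume that this holds, and fix $\hat t$.

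\medskip\noindent\textbf{Step 4: The transmitted codeword passes.}
The seed assigns an independent random word to each message $w$, and the sender transmits the word of the actual message. With $\alpha:=\delta\kappa/N$, define
\[
H_w:=\frac{(T_w-\hat t)^2}{\hat t}+\frac\alpha2V_w\succeq0 ,
\]
and let $\Pi_w$ project onto the eigenvalues of $H_w$ that are at most $\hat t/4$. For the transmitted word, Eqn.~\eqref{eq:moments} gives $\E H_w\le2\delta^2t^2/\hat t+\delta t\le2\delta\hat t$. By Markov's inequality, $\Pi_w$ rejects with probability at most $8\delta$.

\medskip\noindent\textbf{Step 5: The other codewords fail.}
Let $w$ be any other message. Its word $(x,y)$ is independent of the transmitted one, so on average $\Pi_w$ is measured on $\Omega:=\sigma^{\otimes2N}$. This state commutes with every swap, and hence with $T_w$, $V_w$ and $H_w$. By continuity, we may assume in this step that $\sigma$ is invertible.

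Fix $y$, which fixes the $O_i$ and $V_w$. Fact~\ref{f:tropp} and $\log\cosh(\alpha O_i)\preceq\alpha^2O_i^2/2$ give
\[
\E_x\tr\exp\Bigl(\log\Omega+\alpha T_w-\frac{\alpha^2}2V_w\Bigr)\le\tr\Omega=1 .
\]
Next,
\[
T_w-\frac\alpha2V_w-\Bigl(\frac34\hat t-H_w\Bigr)=\frac{(T_w-\hat t/2)^2}{\hat t}\succeq0 .
\]
The map $X\mapsto\tr e^X$ is monotone and $\Omega$ commutes with $H_w$, so $\E_x\tr[\Omega\,e^{\alpha(3\hat t/4-H_w)}]\le1$. Since $\Pi_w\preceq e^{-\alpha\hat t/2}e^{\alpha(3\hat t/4-H_w)}$, we conclude that
\[
\E\tr(\Omega\Pi_w)\le e^{-\alpha\hat t/2}\le e^{-\delta\kappa N\nu/4}\le e^{-\delta Kb/4}\le e^{-10b}
\]
for large $K$.

\medskip\noindent\textbf{Step 6: Decoding.}
The receiver uses the POVM of Fact~\ref{f:HN}. It errs with probability at most $16\delta+4\cdot2^be^{-10b}\le0.02$. Steps 1 and 3 each fail with probability at most $0.01$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:test-upper} and~\ref{thm:code-upper}}\label{sec:upper-proofs}

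Draw $\psi_1,\dots,\psi_J$ as in Lemma~\ref{lem:random}. For a state $\sigma$ on $B$, define two states on $\C^{Jm}$ by
\[
\rho_+:=\frac1J\sum_j|j\rangle\langle j|\otimes\M(\psi_j),\qquad\rho_-:=\tau_J\otimes\sigma .
\]
We take $\sigma=\tau_m$ for Problem~\ref{prob:test}(a), and $\sigma=\M(\tau_d)$ otherwise. A copy of either state costs at most one query, on an input that is not entangled with anything. If $\|\M-\mathsf R_\sigma\|_\diamond\ge\eps$, then $\|\rho_+-\rho_-\|_1\ge c\eps/d$ with probability at least $0.99$.

\begin{proof}[Proof of Theorem~\ref{thm:test-upper}]
Under either null hypothesis, $\rho_+=\rho_-$. Under either alternative, $\|\M-\mathsf R_\sigma\|_\diamond\ge\eps$. Apply Fact~\ref{f:BOW} with $D=Jm$ and $\eta=c\eps/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code-upper}]
The seed supplies the $\psi_j$, together with a fresh uniform index $j$ for each channel use. The sender encodes $+1$ as $\psi_j$ and $-1$ as $\tau_d$, and the receiver appends $|j\rangle\langle j|$ to the output. This realizes the classical-quantum channel $\pm1\mapsto\rho_\pm$. Apply Proposition~\ref{prop:binary} with $D=Jm$ and $\eta=c\eps/(2d)$. The total error probability is at most $0.05$.
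\end{proof}

\appendix

\section{Output overlap moments}\label{app:beta}

\begin{proof}[Proof of Lemma~\ref{lem:beta}]
Clearly $|\beta|\le1$. By invariance, $\beta$ has the law of $f(U):=\tr(\Sigma U\Sigma U^\dagger)/m$. This function has mean zero and Lipschitz constant at most $2\|\Sigma\|_2\|\Sigma\|_\infty/m\le2/\sqrt m$. Fact~\ref{f:conc} gives $\Pr(|\beta|\ge t)\le2e^{-m^2t^2/48}$. Integrating the tail as in~\cite{GJD26}, we find for $k=2j$ that
\[
\E\beta^k\le2\,j!\,(48/m^2)^j\le(48k/m^2)^j\le(7\sqrt k/m)^k.\qedhere
\]
\end{proof}

\section{Construction of the flattening channel}\label{app:flat}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
\textbf{Step 1: An operator that dominates $\sigma$.}
As in~\cite{PSTW25}, apply Fact~\ref{f:purify} and then Hayashi's covariant measurement on the symmetric subspace~\cite{Hay98}. Given the purification $\phi$, the outcome is a unit vector $u\in\C^{D^2}$ with density proportional to $|\langle u|\phi\rangle|^{2N}$.

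Multiply $u$ by an independent radius whose square is a Gamma variable of shape $N+D^2$. The resulting vector $\xi$ has density proportional to $|\langle\xi|\phi\rangle|^{2N}e^{-\|\xi\|^2}$. Its component along $\phi$ is therefore $s\phi$, where $|s|^2$ is a Gamma variable of shape $N+1$. Its component in $\phi^\perp$ is an independent standard complex Gaussian. Adding and subtracting $s'\phi$, for an independent standard complex Gaussian $s'$, and reading vectors as $D\times D$ matrices, we get
\[
\Xi=(s-s')M+G,\qquad MM^\dagger=\sigma ,
\]
where $G$ has independent standard complex Gaussian entries.

We have $\E\|G\|_\infty=O(\sqrt D)$ and $\E\|\Xi\|_2^2=N+D^2$. So if $C_0$ and $C_1$ are large universal constants, then with probability at least $0.99$,
\[
|s-s'|^2\ge N/2,\qquad\|G\|_\infty^2\le C_0D,\qquad\|\Xi\|_2^2\le C_0(N+D^2).
\]
Assume this event. Since $(\Xi-G)(\Xi-G)^\dagger\preceq2\Xi\Xi^\dagger+2GG^\dagger$, the known operator $W:=\frac4N(\Xi\Xi^\dagger+C_0DI)$ satisfies
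\[
\sigma\preceq W,\qquad\kappa\tr W\le4C_0\kappa\,(1+2D^2/N)\le12C_0D .
\]

\medskip\noindent\textbf{Step 2: Splitting its eigenvalues.}
Write $W=\sum_aw_a|a\rangle\langle a|$ and let $k_a:=\lceil\kappa w_a\rceil\ge1$, so that $\sum_ak_a\le(12C_0+1)D$. Define
\[
\mathcal F(X):=\bigoplus_{j\ge1}E_jXE_j,\qquad E_j:=\sum_{a:\,k_a\ge j}k_a^{-1/2}|a\rangle\langle a| .
\]
This is a channel, because $\sum_jE_j^2=I$. Moreover, $\mathcal F(\sigma)\preceq\mathcal F(W)\preceq I/\kappa$.

For Hermitian $X$, a direct computation gives $\|\mathcal F(X)\|_2^2=\sum_{a,a'}|X_{aa'}|^2/\max\{k_a,k_{a'}\}$. Choose a Hermitian unitary $O$ with $\tr(OX)=\|X\|_1$. By Cauchy--Schwarz,
\[
\|X\|_1^2\le\Bigl(\sum_{a,a'}|O_{aa'}|^2(k_a+k_{a'})\Bigr)\|\mathcal F(X)\|_2^2=2\Bigl(\sum_ak_a\Bigr)\|\mathcal F(X)\|_2^2 .
\]
It suffices to take $C_1\ge2(12C_0+1)$.
\end{proof}

\section{The entanglement-assisted rate}\label{app:EA}

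\begin{proof}[Proof of Proposition~\ref{prop:EA}]
By~\cite{BGW17,BJK17}, the capacity equals $\sup_\Psi\inf_{\M\in\Far}I(B:R)$. Here $\Psi$ ranges over pure states on $A\otimes R$, and the mutual information is evaluated in $(\M\otimes\mathrm{Id})(\Psi)$.

\paragraph{Lower bound:} Use the maximally entangled input. For $\M\in\Far$, let $\sigma:=\M(\tau_d)$. Then $I(B:R)$ is the relative entropy between the normalized Choi states of $\M$ and $\mathsf R_\sigma$.

The diamond distance between these channels is attained on some pure state $\sum_i|i\rangle\otimes E|i\rangle$ with $\|E\|_2=1$. Measure $R$ with the Kraus operators $E$ and $(I-E^\dagger E)^{1/2}$. In both Choi states the first outcome has probability $1/d$, and it leaves two states at distance at least $\eps$. Data processing and Pinsker's inequality give $I(B:R)\ge\eps^2/(2d)$.

\paragraph{Upper bound:} Given $\Psi$, choose $v$ with $p:=\langle v|\Psi_A|v\rangle\le1/d$, and take the channel $\M_{v,I}$ of Eqn.~\eqref{eq:hard}. Put $\rho:=(I+3\eps\Sigma)/m$. The output has the form $p\,\rho\otimes\omega_1+(1-p)\tau_m\otimes\omega_0$, where $\Psi_R=p\,\omega_1+(1-p)\omega_0$. The mutual information is at most the relative entropy of the output with respect to $\tau_m\otimes\Psi_R$. By joint convexity,
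\[
I(B:R)\le p\,D(\rho\|\tau_m)\le p\ln(m\tr\rho^2)\le9\eps^2/d.\qedhere
\]
\end{proof}

\end{document}
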